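# Short proofs for the successive piecewise linear approximation of separable convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Seshadri [7] give two guarantees for minimizing a separable convex function under linear constraints by successive piecewise linear approximation. We reprove both. The first, due to Hochbaum and Shanthikumar [8], concerns an integer constraint matrix with $n$ columns and subdeterminants bounded by $\Delta$. Given a cube of side $B\ge 4\varepsilon$ containing an optimum, an $\varepsilon$-accurate solution is obtained from at most $\log_2(B/2\varepsilon)$ linear programs in $8n^2\Delta$ variables. We derive this by splitting one point of one polyhedron into a bounded part and a recession direction. No integer program is involved, and $\lceil\log_4(B/2\varepsilon)\rceil$ linear programs turn out to suffice. The second guarantee is finite termination of the Modified Eight Segment algorithm, with exactly solved linear programs, for an objective that is strongly convex, Lipschitz and nowhere zero on the initial box. A single telescoping inequality proves it and removes a logarithmic factor from the bound.

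## 0. Introduction

The subject of this paper is the problem

$$\text{(RP)}\qquad \min\Big\{F(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ Ax\ge b\Big\},$$

where each $f_i:\mathbb R\to\mathbb R$ is convex, not necessarily differentiable, and $A$ is an integer matrix with $m$ rows. Concave maximization reduces to it by a change of sign.

In [7], the problem is solved by interpolating the $f_i$ on a grid in a box, solving the resulting linear program, and choosing a new box. The complexity theorem for this method [7, theorems 1.1 and 1.7] is taken from [8]. It rests on a proximity bound: with grid size $s$, a solution of the linear program lies within $2n\Delta s$ of a solution of (RP).

The established proof of this bound passes through an optimum of a third, integer, problem [8, theorems 3.3 and 3.8]. The difference between a continuous and an integer optimum is written in terms of small integer generators of a cone, following Cook et al. [2]. Carathéodory's theorem reduces the number of generators to $n$. The coefficients are then rounded, or a nearest optimum is chosen, and an exchange inequality is applied. The resulting theorem is used twice, once in each direction. Later versions of the continuous–integer comparison appear in [6, theorem 3.14] and [5, section 3.5]. The shortest we know is [3, lemmas 2.1, 2.2 and 3.2], written for quadratic objectives.

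Our proof compares the two continuous problems directly. We retain the sign conditions that define the cone of [2], and the idea of an exchange between two optima from [8]. The new step is to put the grid size into the right-hand sides, so that the cone becomes a polyhedron with small vertices. The required optimum is then a convex combination of these vertices. This removes the integer problem, the integer generators, Carathéodory's theorem, the rounding or extremal choice, and the second pass. It gives the bound $n\Delta s$, even for grids that are unevenly spaced or contain no feasible point.

The result original to [7] is the convergence of a practical variant with eight segments per variable, for strongly convex objectives [7, lemma 5.8]. Its proof analyzes optimal bases under a rank assumption, distinguishes three outcomes of a line search, and multiplies the counts of two kinds of stages. We show instead that a weighted sum of the objective value and the grid size drops by a fixed amount in each stage between the first and the last. Potentials of this kind are familiar from trust region methods (see, for example, [1]). The argument needs no bases, no rank assumption and no analysis of the line search.

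Section 1 fixes the notation and states the complexity theorem, which is proved in section 2. Section 3 describes the eight segment algorithm, and section 4 proves its convergence, independently of section 2. Section 5 closes with some remarks. No result of [7] or [8] is used in the proofs.

## 1. Review of the piecewise linear approximation

Let $\Delta\ge1$ be an integer bound on the absolute values of the subdeterminants of $A$. A feasible point is *$\varepsilon$-accurate* if it is within $\varepsilon$ of some optimal solution of (RP) in the maximum norm.

Let $T(n,m,\Delta)$ be the time needed for a linear program $\min\{cx\mid Ax\ge b,\ 0\le x\le1\}$ with these parameters. As in [7], running time is measured by the linear programs solved, with no separate charge for evaluating their coefficients.

**THEOREM 1.1**

Given a cube of side $B$ that contains an optimal solution of (RP), an $\varepsilon$-accurate solution can be found in time

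$$\max\{1,\lceil\log_4(B/2\varepsilon)\rceil\}\;T(8n^2\Delta,m,\Delta).$$

For $B\ge4\varepsilon$, this is at most $\log_2(B/2\varepsilon)\,T(8n^2\Delta,m,\Delta)$.

The last expression is the bound of [7, theorem 1.1]. The condition $B\ge4\varepsilon$ says only that this bound allows at least one linear program.

A *grid* on a box $X$ divides each side of $X$ into finitely many segments. Let $g_i$ agree with $f_i$ at the grid points of side $i$ and be linear on each segment, and put $G(x)=\sum_i g_i(x_i)$. Then $g_i$ is convex and $g_i\ge f_i$. The approximating problem is

$$\text{(LP)}\qquad \min\{G(x)\mid x\in P\},\qquad P=\{x\in X\mid Ax\ge b\}.$$

This is a linear program by the classical substitution [4]. If side $i$ starts at $\ell_i$ and has $N$ segments of length $s$, write

$$x_i=\ell_i+s\sum_{j=1}^N z_{ij},\qquad 0\le z_{ij}\le1,$$

and give $z_{ij}$ the cost $f_i(\ell_i+js)-f_i(\ell_i+(j-1)s)$. These costs are nondecreasing in $j$, so the cheapest representation of $x_i$ costs $g_i(x_i)-f_i(\ell_i)$. After division by $s$, the constraint matrix consists of $N$ copies of each column of $A$, and its subdeterminants are still bounded by $\Delta$. Thus (LP) takes time $T(nN,m,\Delta)$.

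## 2. The proximity bound and the running time

We use Minkowski's decomposition (see [10, chapter 8]):

> If $C=\{z\mid Ez\ge\beta\}\subseteq\mathbb R^n$ contains no line, then every $y\in C$ can be written as $y=z+d$, where $z$ is a convex combination of vertices of $C$ and $Ed\ge0$.

Here a vertex is a point of $C$ at which $n$ linearly independent inequalities are tight. For completeness, we recall the induction on the number of inequalities slack at $y$. If $y$ is not a vertex, take a line through $y$ along which the tight inequalities stay tight. It meets $C$ in a segment or a half-line, whose endpoints have fewer slack inequalities. So $y$ is either a convex combination of two points that have the decomposition, or one such point plus a vector $d$ with $Ed\ge0$. In both cases $y$ has the decomposition.

**LEMMA 2.1**

Suppose that all segments of the grid have length at most $s$, and let $x$ solve (LP). Then some minimizer $z$ of $F$ on $P$ satisfies $\|z-x\|_\infty\le n\Delta s$.

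*Proof*

Let $y$ be any minimizer of $F$ on $P$. By translating and reversing the signs of variables, we may assume that $x=0$ and $y\ge0$. Let $C$ be the set of vectors $z$ such that, for every index $i$ and every row $a$ of $A$,

$$
\begin{aligned}
z_i&=y_i &&\text{if } y_i\le s, &\qquad\qquad az&\ge0 &&\text{if } ay\ge0,\\
z_i&\ge s &&\text{if } y_i>s, & az&\le0 &&\text{if } ay<0.
\end{aligned}
$$

Then $y\in C\subseteq\mathbb R^n_+$. Write $y=z+d$ as above, so that $d$ satisfies the same conditions with zero right-hand sides.

*The point $z$ is close to $x$.* A vertex of $C$ solves a nonsingular $n\times n$ system whose rows are rows of $A$ or unit vectors, and whose right-hand sides lie in $[0,s]$. By Cramer's rule, the entries of the inverse matrix are at most $\Delta$ in absolute value. Hence every vertex, and therefore $z$, has maximum norm at most $n\Delta s$.

*Both $z$ and $d$ belong to $P$.* They are nonnegative with sum $y$, so they lie coordinatewise between $0$ and $y$, and hence in $X$. For each row $a$, the numbers $az$ and $ad$ are both nonnegative or both nonpositive, and their sum is $ay$. So both lie between $0$ and $ay$. Since $0$ and $y$ satisfy the constraint of row $a$, so do $z$ and $d$.

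*The point $z$ is optimal.* If $d_i\ne0$, then $z_i\ge s$. For $0\le t<d_i$, the right derivative $g_i'(t)$ is the slope of a chord of $f_i$ ending at or before $t+s$. By convexity, it is at most the right derivative $f_i'(t+z_i)$. Since $0$ minimizes $G$ on $P$,

$$0\le G(d)-G(0)=\sum_i\int_0^{d_i}g_i'(t)\,dt\le\sum_i\int_0^{d_i}f_i'(t+z_i)\,dt=F(y)-F(z).\qquad\square$$

*Proof of theorem 1.1*

Suppose that a cube of side $\sigma$ contains an optimal solution of (RP). Divide each side into $8n\Delta$ equal segments and solve (LP), in time $T(8n^2\Delta,m,\Delta)$. Every minimizer of $F$ on $P$ is optimal for (RP), so by lemma 2.1 the solution $x$ is $\sigma/8$-accurate. We may therefore repeat with the cube of side $\sigma/4$ centered at $x$.

Starting from $\sigma=B$, the $k$th solution is $B/(2\cdot4^k)$-accurate, which gives the first bound. The second follows because $\lceil t/2\rceil\le t$ for $t\ge1$. $\square$

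The lemma also justifies the particular schedule SPLA of [7, theorem 1.7]. Assume that $\varepsilon<B$ and that some optimum has maximum norm at most $B$. SPLA sets $\gamma=\lceil\log_2(B/n\Delta)\rceil-1$, $s_k=2^{\gamma-k}$ and $x^0=0$. It obtains $x^k$ from the grid of size $s_k$ on the cube of radius $4n\Delta s_k$ about $x^{k-1}$. The substitution used there rounds this center down to multiples of $s_k$.

The first cube has radius at least $B$, so it contains an optimum. If the $k$th cube contains one, then $x^k$ is $n\Delta s_k$-accurate by lemma 2.1. The next cube has radius $2n\Delta s_k$, and rounding moves it by less than $s_k/2$, so it too contains an optimum. Since $n\Delta s_k<B2^{-k}$, an $\varepsilon$-accurate solution is reached in time $\lceil\log_2(B/\varepsilon)\rceil\,T(8n^2\Delta,m,\Delta)$, and all later solutions are $\varepsilon$-accurate as well. The stopping index printed in [7] equals this number of stages or exceeds it by one.

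## 3. A description of the eight segment algorithm

In this section and the next, (RP) is restricted to an initial box $X^0$ with longest side $B$. We assume that it is feasible, since otherwise the first linear program reports infeasibility. We also make the assumptions of [7, section 5]:

(i) $F$ is strongly convex on $X^0$ with constant $q>0$. We need only that each $f_j(t)-qt^2/2$ is convex on side $j$.

(ii) $|F(u)-F(v)|\le Q\|u-v\|_2$ for $u,v\in X^0$.

(iii) The minimum $\mu$ of $|F|$ on $X^0$ is positive.

Let $M$ be the maximum of $|F|$ on $X^0$. By (iii), $F$ has constant sign, so its values span an interval of length $M-\mu$. For the relative tolerance $\delta>0$, the minimum grid size, called $\delta_{\min}$ in [7], is

$$\eta=\frac{\mu\delta}{8Q\sqrt n}.$$

**ALGORITHM MESA**

*Step 0:* Set $X=X^0$, and divide side $j$ into eight equal segments, of length $h_j$.

*Step 1:* Solve (LP) exactly. Let $\hat x$ be an optimal solution and $w\ge0$ an optimal dual vector for $Ax\ge b$. In the first stage, set $x=\hat x$. In later stages, let $p$ be the previous iterate, and let $x$ be any point of the line segment $[p,\hat x]$ with $F(x)\le F(\hat x)$.

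*Step 2:* Compute the lower bound $L(w)=\min_{u\in X^0}\{F(u)-w^{\mathrm T}(Au-b)\}$ and its minimizer $\bar x$. Stop if $F(x)-L(w)<\delta|F(x)|$.

*Step 3:* For each $j$, set $h_j=\max\{\eta,\ |x_j-\bar x_j|/7\}$. Take nine points with spacing $h_j$, with $x_j$ among the seven inner ones. Move any point that falls outside side $j$ of $X^0$ to the nearer end of that side. These points form the new grid and span the new box $X$. Go to step 1.

The Modified Eight Segment algorithm of [7] makes particular choices in this scheme. It finds $x$ by a line search when $\hat x$ meets a bound of $X$ that is not a bound of $X^0$, and otherwise takes $x=\hat x$. It places seven of the segments on the side of $x_j$ facing $\bar x_j$, or at least three on each side when $h_j$ is held at $\eta$. It also has a second stopping test, which can only shorten the run. The truncation in step 3 makes explicit that the original bounds remain in force. The use of the Lagrangian bound in this setting goes back to Meyer [9].

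## 4. A proof of convergence

Fix a stage, and let $H=\max_j h_j$ for the grid used in its step 1. By linear programming duality, $\hat x$ minimizes $G(u)-w^{\mathrm T}(Au-b)$ over $X$, and the minimum equals $G(\hat x)$. Since $F(x)\le F(\hat x)\le G(\hat x)$, we have

$$F(x)\le G(u)-w^{\mathrm T}(Au-b)\qquad\text{for all }u\in X.\tag{4.1}$$

Put $\varphi_j(t)=f_j(t)-(A^{\mathrm T}w)_j\,t$. By separability, $\bar x_j$ minimizes $\varphi_j$ on side $j$ of $X^0$, and $\hat x_j$ minimizes the interpolant of $\varphi_j$ on side $j$ of $X$. A strongly convex function grows quadratically away from its minimizer, so on side $j$ of $X^0$,

$$\varphi_j(t)-\varphi_j(\bar x_j)\ge q(t-\bar x_j)^2/2.\tag{4.2}$$

**LEMMA 4.3**

If $\bar x\in X$ and $H<8\eta$, then the algorithm stops in this stage.

*Proof*

For each $j$, take a segment containing $\bar x_j$, and let $v_j$ be an end of it at which $f_j$ is largest. Then $G(\bar x)\le F(v)$. Taking $u=\bar x$ in (4.1) gives

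$$F(x)-L(w)\le G(\bar x)-F(\bar x)\le F(v)-F(\bar x)\le Q\sqrt n\,H<\mu\delta\le\delta|F(x)|.\qquad\square$$

The next lemma uses the observation from [7, lemma 5.6] that the previous iterate is a grid point. Its part (b) takes the place of [7, lemma 3.3].

**LEMMA 4.4**

In a stage after the first, let $D=2(F(p)-F(x))/(q\eta)$ and $r_j=|p_j-\bar x_j|$. Then $D\ge0$, and for every $j$:

(a) if $r_j>h_j$, then $r_j\le D$;

(b) $|x_j-\bar x_j|\le\max\{h_j,r_j\}$.

*Proof*

Since $G(p)=F(p)$ and $w^{\mathrm T}(Ap-b)\ge0$, taking $u=p$ in (4.1) gives $D\ge0$.

(a) Obtain $u$ from $p$ by moving coordinate $j$ a distance $h_j$ toward $\bar x_j$. This is again a grid point, so $G(u)=F(u)$. Applying (4.1), convexity and (4.2) in turn, we get

$$F(p)-F(x)\ \ge\ \varphi_j(p_j)-\varphi_j(u_j)\ \ge\ \frac{h_j}{r_j}\big(\varphi_j(p_j)-\varphi_j(\bar x_j)\big)\ \ge\ \frac{qh_jr_j}{2}.$$

The claim follows because $h_j\ge\eta$.

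(b) As $x_j$ lies between $p_j$ and $\hat x_j$, it suffices to prove the bound for $\hat x_j$. Suppose it fails; by symmetry, let $\hat x_j>\bar x_j+\max\{h_j,r_j\}$. Then $\hat x_j>p_j$, so some segment $[\alpha,\beta]$ has $\alpha<\hat x_j\le\beta$. Moreover, $\alpha\ge\hat x_j-h_j>\bar x_j$, so $\varphi_j(\alpha)<\varphi_j(\beta)$. The interpolant of $\varphi_j$ is therefore smaller at $\alpha$ than at its minimizer $\hat x_j$, a contradiction. $\square$

**THEOREM 4.5**

Under assumptions (i)–(iii), algorithm MESA stops after at most $\max\{1,3S\}$ stages, where $S=(M-\mu)/(q\eta^2)$.

*Proof*

Consider a stage after the first in which the algorithm does not stop, and let $H^+$ be the value of $H$ in the next stage. Both $H$ and $H^+$ are at least $\eta$.

By lemma 4.3, either $H\ge8\eta$ or $\bar x\notin X$. Side $j$ of $X$ contains every point of side $j$ of $X^0$ within $h_j$ of $p_j$. So in the second case $r_j>h_j$ for some $j$, and $D>\eta$ by lemma 4.4(a). In either case, $H+D\ge2\eta$.

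Lemma 4.4 also gives $\|x-\bar x\|_\infty\le H+D$. Hence $H^+\le\max\{\eta,(H+D)/7\}\le(H+D)/2$, and therefore

$$\eta\le H^+\le D+H-H^+.\tag{4.6}$$

If none of the first $k$ stages stops, add (4.6) over stages $2,\dots,k$. The terms $D$ telescope to at most $2S\eta$. The terms $H-H^+$ telescope to at most $B/7$, because $H\le\max\{\eta,B/7\}$ in stage 2. Thus $k-1\le2S+B/(7\eta)$, and the algorithm stops within $2+2S+B/(7\eta)$ stages.

It remains to simplify this bound when the first stage does not stop. In that stage $X=X^0$ and $H=B/8$, so $B\ge64\eta$ by lemma 4.3. On a longest side $j$, some endpoint is at distance at least $B/2$ from the minimizer of $f_j$. Quadratic growth then gives $M-\mu\ge qB^2/8$. Consequently,

$$S\ge\frac{B^2}{8\eta^2}\ge\frac{8B}{\eta}\ge2+\frac{B}{7\eta},$$

and the number of stages is at most $3S$. $\square$

The bound in [7, lemma 5.8] is $8NS$, with $N=\lceil\log_4(B/\eta)\rceil$. It is positive exactly when $B>\eta$. In that case $N\ge1$ and $8S\ge B^2/\eta^2>1$, so theorem 4.5 implies it.

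## 5. Concluding remarks

The proof of lemma 2.1 also gives proximity in the other direction. Since $y$ is optimal, equality holds throughout its last display, so $d$ solves (LP). As $y-d=z$, every minimizer of $F$ on $P$ is within $n\Delta s$ of a solution of (LP).

Step 1 of MESA permits the choice $x=\hat x$ in every stage. Under the assumptions of section 3, the line search added in [7] to secure convergence can therefore be omitted, provided that the lower limit on the grid size is kept. The bound of theorem 4.5 is still of order $1/\delta^2$, so it does not show that the eight segment algorithm runs in polynomial time.

## References

[1] R. Chen, M. Menickelly and K. Scheinberg, Stochastic optimization using a trust-region method and random models, Math. Progr. 169(2018)447–487.

[2] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, Math. Progr. 34(1986)251–264.

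[3] B. Cui, H. Li and X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465 (2026).

[4] G.B. Dantzig, *Linear Programming and Extensions* (Princeton University Press, 1963).

[5] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin and S. Onn, An algorithmic theory of integer programming, arXiv:1904.01361 (2019).

[6] R. Hemmecke, M. Köppe and R. Weismantel, Graver basis and proximity techniques for block-structured separable convex integer minimization problems, arXiv:1207.1149 (2012).

[7] D.S. Hochbaum and S. Seshadri, The empirical performance of a polynomial algorithm for constrained nonlinear optimization, Ann. Oper. Res. 43(1993)229–248.

[8] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37(1990)843–862.

[9] R.R. Meyer, Computational aspects of two-segment separable programming, Math. Progr. 26(1983)21–39.

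[10] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, 1986).
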